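# Interval Estimation of Smooth Causal Effects Under Rough Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the conditional average treatment effect (CATE) under unobserved confounding are usually learned by assuming that the bounds are smooth. But the bounds depend on the hidden selection mechanism, and sensitivity models do not require that mechanism to be smooth. We ask what can be learned when only the CATE is smooth. For an $s$-Hölder CATE in $d$ dimensions and the marginal sensitivity model with parameter $\Gamma$, we determine how far an honest confidence bound must extend beyond the sharp bound. If $s>2$ and $\log\Gamma$ exceeds the usual rate $n^{-s/(2s+d)}$, the minimax excess has order

$$(\log\Gamma)^{\frac{d(s-2)}{s(4+d)}}\;n^{-\frac{2}{4+d}}.$$

Otherwise it has the usual order. Any fixed amount of confounding therefore caps the usable smoothness at two, even when the data happen to come from a perfectly smooth distribution. A two-scale estimator attains this rate with finite-sample coverage. For fixed $\Gamma>1$ we also find the exact asymptotic constant. It is given by a maximum-determinant problem, which for narrow intervals of constant width reduces to the Landau–Kolmogorov inequality in every dimension.

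## 1 Introduction

A treatment recommendation drawn from observational data should allow for both sampling error and hidden confounding. Kallus, Mao and Zhou [14] addressed the second problem by estimating an interval of CATE values at each covariate point. Their method reweights a second-order kernel regression adversarially. Later work tightened the population bounds [10, 11] and made it possible to learn them with any regression method [22]. When the bounds are very smooth, such methods can converge much faster than a second-order kernel.

However, these guarantees concern the smoothness of observed quantities. Theorem 1 of [14], for example, assumes that the density of treatment and outcome is twice differentiable in the covariates. That density is the product of a potential-outcome density and an unobserved selection probability. Scientific knowledge may support smoothness of the first factor, but it says much less about the second. The effect of a drug may vary gradually with age, while the attention physicians pay to unrecorded frailty changes abruptly at a guideline threshold.

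We therefore ask: *how much is smoothness of the causal effect worth when hidden selection may be rough?* We require coverage under every selection mechanism that the sensitivity model allows. We evaluate length only at distributions whose bounds are smooth, so a procedure is free to exploit any smoothness it can verify. We obtain the following results.

- We find the minimax excess length jointly in $n$ and $\Gamma$, for every smoothness and dimension (Theorem 1). For fixed $\Gamma>1$, the rate of a nonnegative second-order kernel cannot be improved.
- We give an estimator that attains this rate with finite-sample coverage. It combines a narrow nonnegative average with a wide, light, signed correction.
- We find the exact constant at each sufficiently regular distribution (Theorem 2), and evaluate it through Favard's constants (Theorem 3).
- We derive the consequences for treatment decisions, for effects conditional on a subset of covariates, and for an unknown and arbitrarily rough propensity score.

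## 2 Related work

**Learning CATE and its bounds.** Minimax rates under unconfoundedness are studied in [13, 15]. We use the sensitivity model of Tan [24], as does [14]; Rosenbaum's model is treated in [25]. The sharp bounds and their dual representation are due to Dorn and Guo [10] and Dorn, Guo and Kallus [11]. The B-Learner [22] estimates these bounds at rates governed by the complexity of the bound functions. Our results do not contradict its guarantees. They show that smoothness of the CATE cannot replace smoothness of the bounds in pointwise inference. Ma et al. [19] study a different adaptation problem, for a single mean under an unknown amount of nonignorable missingness.

**Conditional moment inequalities.** Our problem is a nonparametric version of regression with interval outcomes [20]. The closest results are those of Armstrong [2, 3], Armstrong and Chan [4] and Chetverikov [8]. They develop tests based on nonnegative weights, with validity that need not rely on smoothness. When an inequality binds quadratically, these tests detect alternatives at distance $n^{-2/(4+d)}$, up to logarithms. That exponent comes from this literature, as does the observation that higher-order kernels do not preserve inequalities exactly. Inference with smooth bounding functions is developed in [7]. Our contributions are the optimal use of higher-order smoothness of the partially identified function, the transition as the identified interval narrows, and the optimal constant over all procedures.

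**Honest inference and optimal recovery.** We use the bias-aware and least-favorable-pair methods of Donoho [9] and Armstrong and Kolesár [5]. Saturation of positive linear approximation at order two goes back to Korovkin [18]. The link between noisy differentiation and Kolmogorov's inequality [17] goes back to Stechkin [23]. Signed weights are known to amplify misspecification [21], and a penalty on negative weights is proposed in [1].

## 3 Problem Set-up

We observe $n$ independent copies of $(X,T,Y)$. Here $X\in\mathcal X=[0,1]^d$, $T\in\{0,1\}$, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)\in[0,1]$. The target is $\tau(x_0)$ at a fixed interior point, where

$$\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x].$$

The covariate density $p$ is unknown and satisfies $p\ge p_*$, with $p_*\in(0,1]$. The nominal propensity $e_t(x)=\mathbb P(T=t\mid X=x)$ is measurable and at least $e_*>0$. As in [14], it is taken as known; Section 4.8 removes this assumption. Write $e_t(x,y)=\mathbb P(T=t\mid X=x,Y(t)=y)$.

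**Definition 1 (Marginal sensitivity model).** The MSM with parameter $\Gamma\ge1$ requires $\alpha_t(x)\le 1/e_t(x,y)\le\beta_t(x)$, where

$$\alpha_t(x)=1+\frac{1-e_t(x)}{\Gamma e_t(x)},\qquad \beta_t(x)=1+\frac{\Gamma(1-e_t(x))}{e_t(x)}.$$

Put $\gamma=\log\Gamma$ and $m=\lceil s\rceil-1$, where $s>0$. Let $\mathcal F$ consist of the functions $f\in C^m(\mathcal X)$ satisfying

$$|\partial_u^mf(x)-\partial_u^mf(x')|\le L\|x-x'\|^{s-m}$$

for all $x,x'$ and all unit vectors $u$. This class is convex and invariant under adding polynomials of degree at most $m$.

**Definition 2 (Honest bound).** Let $\mathcal P$ be the set of laws as above that satisfy the MSM and have $\tau\in\mathcal F$. Fix $\eta\in(0,1/2)$. A statistic $\hat B$ is *honest* if $Q(\tau(x_0)\le\hat B)\ge1-\eta$ for every $Q\in\mathcal P$.

We treat upper endpoints. Replacing $Y$ by $1-Y$ gives lower endpoints, and the two together form an interval with coverage at least $1-2\eta$.

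## 4 An Honest Interval Estimator for a Smooth CATE

### 4.1 Population estimands

For $q\in[0,1]$, define

$$\begin{aligned}
\phi_t^+(q)&=q+\mathbb I(T=t)\{\beta_t(X)(Y-q)_+-\alpha_t(X)(Y-q)_-\},\\
\phi_t^-(q)&=q+\mathbb I(T=t)\{\alpha_t(X)(Y-q)_+-\beta_t(X)(Y-q)_-\},
\end{aligned}$$

where $v_\pm=\max(\pm v,0)$. For a pair $q=(q_1,q_0)$, put

$$\phi^\pm(q)=\phi_1^\pm(q_1)-\phi_0^\mp(q_0),\qquad J^\pm(q,x)=\mathbb E[\phi^\pm(q)\mid X=x].$$

The sharp CATE bounds are

$$\overline\tau(x)=\min_{q\in[0,1]^2}J^+(q,x),\qquad \underline\tau(x)=\max_{q\in[0,1]^2}J^-(q,x).$$

The optimizers are conditional outcome quantiles at levels $\Gamma/(1+\Gamma)$ and $1/(1+\Gamma)$. We use the following known fact, whose proof is recalled in Appendix A.

**Lemma 1** ([10, 11]). *Under the MSM, $\underline\tau\le\tau\le\overline\tau$ almost everywhere. Conversely, every measurable function between these bounds is the CATE of a law that satisfies the MSM and has the given observed distribution.*

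**Definition 3 (Regular law).** Fix $M\ge0$. An observed law is *regular* if $\overline\tau\in\mathcal F$ and, for some $q^*\in[0,1]^2$,

$$J^+(q^*,x)-\overline\tau(x)\le M\gamma\|x-x_0\|^2\quad\text{almost everywhere.}\tag{1}$$

Condition (1) holds when the relevant quantiles are constant. It also holds, for suitable $M$, when they are Lipschitz and the conditional outcome densities are bounded. At a regular law, Lemma 1 shows that $\overline\tau(x_0)$ is exactly the largest value of $\tau(x_0)$ compatible with $\mathcal P$. Any excess over it is therefore a cost of sampling. We measure this cost by

$$R_n(P)=\inf_{\hat B\text{ honest}}\operatorname{med}_P\{\hat B-\overline\tau(x_0)\},\qquad
R_n^*=\inf_{\hat B\text{ honest}}\ \sup_{P\text{ regular}}\operatorname{med}_P\{\hat B-\overline\tau(x_0)\},$$

where $\operatorname{med}$ denotes the smallest median.

### 4.2 The two-scale estimator

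Call weights $a,b\in\mathbb R^n$ *admissible* if they depend only on the covariates, $a$ is a probability vector, and

$$\sum_i(a_i+b_i)g(X_i)=g(x_0)\quad\text{for all polynomials }g\text{ of degree at most }m.$$

Write $\phi^\pm_{[i]}$ for $\phi^\pm$ evaluated at observation $i$. With $q^\circ=(1/2,1/2)$ and $\lambda=3\Gamma/(e_*\eta)$, define

$$\hat B=\min_q\sum_i a_i\phi_{[i]}^+(q)+\sum_i\big\{(b_i)_+\phi_{[i]}^+(q^\circ)-(b_i)_-\phi_{[i]}^-(q^\circ)\big\}+\Pi(a,b),\tag{2}$$

$$\Pi(a,b)=L\sum_i|a_i+b_i|\,\|X_i-x_0\|^s+\lambda(\|a\|_2+\|b\|_2).$$

Each negative weight multiplies a *lower* bound on the CATE. This preserves coverage, at a cost proportional to the width of the identified interval.

The first term is closely related to the estimator of [14]. With kernel weights $a$, their upper bound for arm $t$ is the fixed point of the weighted average of $q\mapsto\phi_t^+(q)$. Following [10], we use the minimum of that map.

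**Proposition 1.** *For admissible weights, $\hat B$ is honest at every sample size. At a regular law, with probability at least $1-\eta$ given the covariates,*

$$\hat B-\overline\tau(x_0)\le \mathcal E(a,b):=M\gamma\sum_i a_i\|X_i-x_0\|^2+\sinh(\gamma)\|b\|_1+2\Pi(a,b).$$

### 4.3 Computing the estimator

We choose admissible weights that minimize $\mathcal E(a,b)$, which is a second-order cone program. If no admissible weights exist, we report $\hat B=1$. The minimization over $q$ separates into two convex piecewise linear problems, each solved by sorting the outcomes.

A particular feasible choice explains the rate. Spread $a$ over radius $h$ and let it reproduce linear functions. Its remaining polynomial bias can be removed by weights $b$ spread over a larger radius $H$, with $\|b\|_1\lesssim(h/H)^2$. For $s>2$ this gives

$$\mathcal E(a,b)\lesssim(\gamma+H^s)(h/H)^2+(nh^d)^{-1/2}.$$

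The outer radius is thus set by the confounding, $H\asymp\gamma^{1/s}$. The inner radius then balances curvature against noise.

### 4.4 Minimax guarantees

Let $\rho_n=n^{-s/(2s+d)}$ and

$$r_n=\begin{cases}\gamma^{\frac{d(s-2)}{s(4+d)}}\,n^{-\frac2{4+d}},& s>2\text{ and }\gamma>\rho_n,\\ \rho_n,&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $L>0$ and $1<\bar\Gamma<\infty$. There are positive constants $c,C,n_0$, depending only on $(d,s,L,M,\bar\Gamma,e_*,p_*,\eta,x_0)$, such that*

$$c\,r_n\le R_n^*\le C\,r_n\qquad\text{for all }n\ge n_0\text{ and }1\le\Gamma\le\bar\Gamma.$$

*The estimator of Section 4.3 attains the upper bound.*

The lower bound holds at a law whose upper CATE bound is constant. In the first regime, the competing CATE is a smooth cap. Its tip rises above that constant, and its sides descend into the identified interval. Hidden selection absorbs the sides, so only the tip must affect the observed data.

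Both laws in this argument have known, constant quantiles. With known quantiles, local polynomial regression would give the rate $\rho_n$ if coverage were required only when $\overline\tau\in\mathcal F$. The slower rate is therefore caused by the coverage requirement. Moreover, when $e_1\equiv1/2$, both laws have outcome probabilities with uniformly bounded first and second derivatives in $x$. A smoothness condition like that of [14] does not remove the obstruction.

### 4.5 The exact constant

For $s>2$, consider the compatible CATE functions that touch the upper bound at $x_0$:

$$\mathcal G=\{f\in\mathcal F:\underline\tau\le f\le\overline\tau\text{ a.e.},\ f(x_0)=\overline\tau(x_0)\}.$$

The relevant quantity is the greatest curvature with which such a function can leave that bound:

$$D=\max_{f\in\mathcal G}\det\nabla^2(\overline\tau-f)(x_0).\tag{3}$$

Put $z=\Phi^{-1}(1-\eta)$, where $\Phi$ is the standard normal distribution function. With $V_d$ the volume of the unit ball, put

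$$I_d=\int_{\mathbb R^d}(1-\|u\|^2/2)_+^2\,du=\frac{2^{d/2+3}V_d}{(d+2)(d+4)}.$$

**Theorem 2.** *Fix $s>2$, $L\ge0$ and $\Gamma>1$. Suppose that the observed law $P$ satisfies the following conditions.*

1. *$\overline\tau\in\mathcal F$, and $\overline\tau-\underline\tau$ is bounded away from zero.*
2. *$p$ is Lipschitz near $x_0$, and $e_1$ is continuous at $x_0$.*
3. *For each $t$, the law of $Y$ given $T=t,X=x$ is weakly continuous at $x_0$.*
4. *$J^+(\cdot,x_0)$ has a unique minimizer $q^*$.*

*Let $\sigma^2=\mathbb E[\operatorname{Var}(\phi^+(q^*)\mid T,X)\mid X=x_0]$. Then $D$ and $\sigma^2$ are positive and finite, and*

$$R_n(P)=(1+o(1))\left(\frac{z^2\sigma^2\sqrt D}{I_d\,p(x_0)\,n}\right)^{2/(4+d)}.\tag{4}$$

The slower rate thus occurs at every such law. This includes the case $L=0$, in which the CATE is known to be a polynomial of degree at most $m$. The bounds that attain (4) are honest over all of $\mathcal P$ but are tuned to $P$. We do not claim that one procedure attains the constant at all laws simultaneously.

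Problem (3) can be evaluated explicitly for intervals of constant width. Define Favard's constants by

$$\mathcal K_j=\frac4\pi\sum_{k\ge0}\left(\frac{(-1)^k}{2k+1}\right)^{j+1}.$$

**Theorem 3.** *Let $s\ge3$ be an integer and $L>0$. Suppose that $\overline\tau$ is a polynomial of degree less than $s$ and that $\overline\tau-\underline\tau\equiv w>0$. Set*

$$\kappa=\frac{\mathcal K_{s-2}}{\mathcal K_s^{1-2/s}}\left(\frac w2\right)^{1-2/s}L^{2/s}.$$

*In every dimension, $D\ge\kappa^d$, and $D/\kappa^d\to1$ as $w/L\to0$. For $s=3$, we have $D=\kappa^d=(3wL^2/2)^{d/3}$ whenever $\operatorname{dist}(x_0,\partial\mathcal X)\ge(12w/L)^{1/3}$.*

### 4.6 Personalized decisions from the interval estimates

Suppose that outcomes are losses and that the default is not to treat. Call a decision rule *safe* if it treats at $x_0$ with probability at most $\eta$ under every law in $\mathcal P$ with $\tau(x_0)>0$.

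**Corollary 1.** *In the setting of Theorem 1, the rule $\mathbb I(\hat B\le0)$ is safe. It treats with probability at least $1/2$ at every regular law with $\overline\tau(x_0)\le-Cr_n$. Conversely, for some $c>0$, there is a regular law with $\overline\tau\equiv-cr_n$ under which every safe rule treats with probability less than $1/2$.*

So $r_n$ is the order of the smallest worst-case benefit that can be certified for an individual.

### 4.7 Extension: the partial conditional average treatment effect

Following [14], let $S$ be a nonempty subset of coordinates. Put $\tau_S=\mathbb E[\tau(X)\mid X_S]$ and $\overline\tau_S=\mathbb E[\overline\tau(X)\mid X_S]$, and assume Hölder smoothness only of $\tau_S$. Construct the weights from $X_S$, with $M=0$. Replace the first term of (2) by $\sum_i a_i\phi_{[i]}^+(\hat q(X_i))$, where $\hat q:\mathcal X\to[0,1]^2$ is fixed, for example by fitting it on independent data.

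**Corollary 2.** *This bound is honest for $\tau_S(x_{0,S})$ for every $\hat q$. If $\overline\tau_S\in\mathcal F$ and $n\ge n_0$, its median excess is at most*

$$Cr_n+\operatorname*{ess\,sup}\ \mathbb E[J^+(\hat q(X),X)-\overline\tau(X)\mid X_S],$$

*where $r_n$ is computed with $|S|$ in place of $d$. The order $r_n$ is optimal even when the quantiles are known.*

### 4.8 Practical considerations

**Unknown propensity score.** A rough propensity cannot be estimated pointwise. It can nevertheless be replaced by a local average if the potential-outcome distributions are smooth.

Take $h\asymp n^{-1/(4+d)}$ and the nonnegative weights $a$ of Lemma 2 in Appendix B, reporting $1$ if they are unavailable. Let $\hat e_t=\sum_i a_i\mathbb I(T_i=t)$, clipped to $[e_*,1-e_*]$. Define $\tilde\phi^+$ by using these constants in $\alpha_t$ and $\beta_t$, and set

$$\tilde B=\min_q\sum_i a_i\tilde\phi_{[i]}^+(q)+C_1(\|\hat v\|+h^2),\qquad \hat v=\sum_i a_iT_i(X_i-x_0).$$

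**Theorem 4.** *Fix $\Gamma$. Let $\mathcal P'$ contain the laws that satisfy the MSM, $p\ge p_*$ and $e_t\ge e_*$, and for which every function $x\mapsto\mathbb E[(Y(t)-q)_\pm\mid X=x]$ has an $L$-Lipschitz gradient bounded by $L$. The propensity is otherwise arbitrary. For a suitable constant $C_1$, the bound $\tilde B$ is honest over $\mathcal P'$.*

*Its median excess is $O(n^{-2/(4+d)})$ uniformly over the laws in $\mathcal P'$ that are regular with $s=2$ and for which $e_1$ and all functions $x\mapsto\mathbb E[\mathbb I(T=t)(Y-q)_\pm\mid X=x]$ are $M$-Lipschitz. No honest bound has a smaller order over these laws.*

**Choice of constants.** Coverage of (2) depends on $s$, $L$ and $\Gamma$, but not on $M$. The value of $\lambda$ comes from Markov's inequality and is conservative.

## 5 Examples

Both examples are analytic. Take $d=1$, uniform $X$, $e_1\equiv1/2$ and $Y(0)=0$. Let treated outcomes be Bernoulli with mean $\vartheta(x)\in(0,1/(1+\Gamma))$. The optimal quantiles are zero, and

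$$\overline\tau=(1+\Gamma)\vartheta/2,\qquad \underline\tau=\overline\tau/\Gamma.$$

**A higher-order kernel.** Let $K$ be bounded and compactly supported, with $\int K=1$ and negative mass $\nu=\int K_->0$. Consider the oracle estimator

$$\frac1{nh}\sum_iK\Big(\frac{X_i-x_0}h\Big)\phi_{[i]}^+(0,0).$$

Fix $0<u<1/(2\Gamma)$. Choose $\vartheta$ so that $\overline\tau=\Gamma u$ where the kernel is negative and $\overline\tau=u$ elsewhere. By Lemma 1, these data are compatible with the constant effect $\tau\equiv u$. Yet the estimator has mean $u\{1-\nu(\Gamma-1)\}$.

If $\Gamma>1$, $h\to0$ and $nh\to\infty$, adding any vanishing margin gives coverage tending to zero along these laws. For the fourth-order kernel $\frac38(3-5v^2)\mathbb I(|v|\le1)$, the negative mass is about $0.16$.

**Weak confounding.** Let $\vartheta$ be constant and $s=3$. Then $w=\vartheta\sinh\gamma$ and $\sigma^2=(1+\Gamma)^2\vartheta(1-\vartheta)/2$. Under the distance condition of Theorem 3,

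$$R_n(P)\sim\left(\frac{15z^2\sigma^2}{16\sqrt2\,n}\right)^{2/5}\left(\frac{3wL^2}2\right)^{1/15}.$$

At a given $\sigma$, making the identified interval a thousand times narrower reduces this constant by a factor of only about $1.6$.

## 6 Conclusion

We determined what smoothness of a causal effect contributes to pointwise inference when hidden selection is bounded but may be rough. Up to two derivatives, it gives the same rate as in a randomized trial. Beyond two, and at a fixed level of confounding, it changes only the constant, by limiting how sharply the effect can curve inside the identified interval. Attaining that constant with one data-driven procedure, and finding its analogue for simultaneous bands, remain open.

## Appendix A: Population bounds

Throughout the appendices, translate coordinates so that $x_0=0$.

**Proof of Lemma 1.** We have

$$\mathbb E[Y(t)\mid X]-q=\mathbb E\left[\frac{\mathbb I(T=t)(Y-q)}{e_t(X,Y)}\,\middle|\,X\right].$$

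The MSM therefore gives $\mathbb E[\phi_t^-(q)\mid X]\le\mathbb E[Y(t)\mid X]\le\mathbb E[\phi_t^+(q)\mid X]$.

For attainment, let $F$ be the law of $Y$ given $T=t,X=x$. Choose $\ell$ with values in $[1/\Gamma,\Gamma]$ and $\int\ell\,dF=1$. Give $Y(t)$ the law $\ell\,dF$ conditionally on $T=1-t,X=x$, independently of the observed outcome. Bayes' rule gives

$$1/e_t(x,y)=1+\ell(y)(1-e_t(x))/e_t(x),$$

so the MSM holds.

If $q$ is a $\Gamma/(1+\Gamma)$-quantile, then $F(y>q)\le1/(1+\Gamma)\le F(y\ge q)$. We can thus take $\ell=\Gamma$ above $q$, $\ell=1/\Gamma$ below $q$, and a suitable value at $q$. This attains the upper inequality. The reverse choice at the $1/(1+\Gamma)$-quantile attains the lower one.

These choices are measurable in $x$ and can be made separately for the two arms. Mixing them with $x$-dependent weights gives every intermediate CATE. ∎

The right derivative of $\mathbb E[\phi_t^+(q)\mid X=x]$ in $q$ is

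$$(1-e_t(x))(\Gamma-\Gamma^{-1})\{F(y\le q)-\Gamma/(1+\Gamma)\},$$

and a similar formula holds for $\phi_t^-$. With bounded densities, the loss from an incorrect quantile is therefore at most $C\gamma$ times its squared error. This justifies the sufficient conditions stated after (1).

## Appendix B: The estimator and the minimax rate

**Proof of Proposition 1.** Condition on the covariates and put $\bar\beta=\Gamma/e_*$. Let $Z(q)$ be the centered version of $\sum_i a_i\phi^+_{[i]}(q)$. Let $Z'$ be the centered version of the second sum in (2).

The variables $\phi^+(0,0)$ and $\phi^\pm(q^\circ)$ are bounded by $\bar\beta$, as are the partial derivatives of $\phi^+$. Since $Z$ is additive in $q_1$ and $q_0$,

$$\mathbb E\sup_q|Z(q)|\le\mathbb E|Z(0,0)|+\sum_t\int_0^1\mathbb E|\partial_{q_t}Z|\,dq_t\le3\bar\beta\|a\|_2.$$

Also $\mathbb E|Z'|\le\bar\beta\|b\|_2$. By Markov's inequality, with probability at least $1-\eta$,

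$$\sup_q|Z(q)|+|Z'|\le\lambda(\|a\|_2+\|b\|_2).\tag{5}$$

Admissibility and Taylor's theorem give, for every $f\in\mathcal F$,

$$\Big|\sum_i(a_i+b_i)f(X_i)-f(0)\Big|\le L\sum_i|a_i+b_i|\,\|X_i\|^s.\tag{6}$$

Since $J^-\le\tau\le J^+$, inequalities (5) and (6) with $f=\tau$ imply $\hat B\ge\tau(0)$.

For the excess, note that

$$J^+(q^\circ,x)-J^-(q^\circ,x)\le\tfrac12\sum_te_t(x)\{\beta_t(x)-\alpha_t(x)\}=\sinh\gamma.$$

Both $J^\pm(q^\circ,x)$ are therefore within $\sinh\gamma$ of $\overline\tau(x)$. Evaluate the first term of (2) at $q^*$, and apply (1), (5), and (6) with $f=\overline\tau$. ∎

**Lemma 2.** *There are constants $j_0,C$, depending only on $d,m$, with the following property. Let $0<h\le H$. Consider the $2^d$ open orthant cubes of $(-h,h)^d$ and the $j_0^d$ equal cells of $[-H,H]^d$. If each contains at least $N\ge1$ design points, there are admissible weights $a$ and $b$, supported in these two cubes respectively, with $\sum_i a_iX_i=0$ and*

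$$\|b\|_1\le C(h/H)^2,\qquad \|a\|_2+\|b\|_2\le CN^{-1/2}.$$

*If $s\le2$, we can take $b=0$.*

**Proof.** Take the sample mean in each orthant cube. The origin lies in the convex hull of these means, because no linear functional is positive on a point of every open orthant. The corresponding mixture of empirical distributions gives $a$, with $\sum_i a_iX_i=0$ and $\|a\|_2^2\le1/N$. This suffices if $s\le2$.

Otherwise, equip the polynomials of degree at most $m$ with the supremum norm on $[-H,H]^d$. Scaling and equivalence of norms give $\|\nabla g\|\le C\|g\|/H$ and $\|\nabla^2g\|\le C\|g\|/H^2$. The functional $\Lambda g=g(0)-\sum_i a_ig(X_i)$ vanishes on affine functions, so

$$|\Lambda g|\le C(h/H)^2\|g\|.$$

Choose $j_0$ so that $g$ varies by at most $\|g\|/2$ on each cell. If $\bar g_k$ is its sample average in cell $k$, then $\|g\|\le2\max_k|\bar g_k|$. By Hahn–Banach, $\Lambda g=\sum_k\theta_k\bar g_k$ for coefficients with $\sum_k|\theta_k|\le2C(h/H)^2$. Spread $\theta_k$ equally over the points of cell $k$ to obtain $b$. Then $\|b\|_2\le\|b\|_1/\sqrt N$. ∎

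**Proof of Theorem 1.** Call the case $s>2$, $\gamma>\rho_n$ the *first regime*. Put $\omega=\gamma$ there and $\omega=\rho_n$ otherwise. Write $r=r_n$, and note that $r\le\omega$. Set

$$H=c_0\omega^{1/s},\qquad h=H\sqrt{r/\omega},$$

with $c_0$ small enough that $[-2H,2H]^d\subset\mathcal X$. Direct substitution gives

$$nh^dr^2=c_0^d.\tag{7}$$

*Step 1: upper bound.* By (7), $nh^d\to\infty$ uniformly in $\Gamma\le\bar\Gamma$. Chebyshev's inequality shows that Lemma 2 applies with $N\asymp r^{-2}$, with probability tending to one uniformly.

For $s>2$, we have $h^s\le H^s(h/H)^2$ and $\gamma\le\omega$. Hence

$$\mathcal E(a,b)\le C\{(\gamma+H^s)(h/H)^2+r\}\le Cr.$$

For $s\le2$, we have $b=0$ and $\mathcal E(a,b)\le C(h^s+r)\le Cr$. Proposition 1 and $\eta<1/2$ give the bound on the median.

*Step 2: a family of observed laws.* Put $u_0=1/\{2(1+\bar\Gamma)\}$. For measurable $U:\mathcal X\to[u_0,2u_0]$, define $P_U$ as follows. The covariate is uniform, and treatment has the given propensity. Control outcomes are zero, and treated outcomes are Bernoulli with mean $U/(e_1\beta_1)$.

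Since $1\le e_1\beta_1\le\bar\Gamma$, this mean lies in $[u_0/\bar\Gamma,1/(1+\Gamma)]$. All relevant quantiles can thus be taken to be zero. Consequently,

$$\overline\tau=U,\qquad \underline\tau=(\alpha_1/\beta_1)U,\qquad \overline\tau-\underline\tau\ge c_1\gamma,$$

where $c_1=2e_*u_0/\bar\Gamma$. The law $P_0$ obtained from $U\equiv u_0$ is regular.

*Step 3: the alternative.* Let $0\le\psi\le1$ be infinitely differentiable, supported in the unit ball, and equal to one on the ball of radius $1/2$. Let $\epsilon>0$ be a small constant. In the first regime, set

$$\tau_1(x)=u_0+\epsilon\,\psi(x/H)\big(r-\gamma\|x\|^2/H^2\big),\qquad U_1(x)=u_0+\epsilon r\,\psi\big(x/(2h)\big).$$

The factor $r-\gamma\|x\|^2/H^2$ is nonpositive for $\|x\|\ge h$. Therefore

$$0\le U_1-\tau_1\le2\epsilon\gamma\le c_1\gamma.$$

Outside the first regime, set $\tau_1=U_1=u_0+\epsilon r\psi(x/h)$.

In both cases, the Hölder seminorm of $\tau_1$ is at most $C\epsilon\omega/H^s$. For small $\epsilon$, it follows that $\tau_1\in\mathcal F$ and $U_1\le2u_0$. By Lemma 1, $P_1=P_{U_1}$ is the observed law of a member of $\mathcal P$ with $\tau(0)=u_0+\epsilon r$.

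*Step 4: testing.* The Bernoulli means are bounded away from zero and one. By (7),

$$\mathrm{KL}(P_1^n\,\|\,P_0^n)\le Cn\int(U_1-u_0)^2\le C\epsilon^2.$$

For small $\epsilon$, Pinsker's inequality makes the total variation distance less than $1/2-\eta$. Honesty gives $P_1(\hat B<u_0+\epsilon r)\le\eta$. The same event therefore has probability less than $1/2$ under $P_0$, and the median excess at $P_0$ is at least $\epsilon r$. ∎

**Proof of Corollary 1.** The first two claims follow from coverage and Step 1. For the converse, change the control outcome in both $P_0$ and $P_1$ to the constant $u_0+\epsilon r/2$. Their total variation distance is unchanged. Now $P_0$ is regular with $\overline\tau\equiv-\epsilon r/2$, while the alternative has $\tau(0)=\epsilon r/2$. Apply Step 4 to the event of treating. ∎

**Proof of Corollary 2.** Repeat the proof of Proposition 1 conditionally on the $X_{i,S}$. The inequalities $J^-\le\tau\le J^+$ and the width bound survive averaging given $X_S$. The displayed quantile error replaces (1). Apply Lemma 2 in dimension $|S|$. For the lower bound, let $U_1$ and $\tau_1$ depend only on $x_S$; the quantiles are zero under both laws. ∎

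## Appendix C: The exact constant

**Proof of Theorem 2.** Write $U=\overline\tau$ for the upper bound under $P$, and let $\mathcal F_1=\{f\in\mathcal F:|f|\le1\}$. The Taylor polynomials of members of $\mathcal F_1$ are uniformly bounded on $\mathcal X$, so their coefficients are uniformly bounded. Since $s>2$, Arzelà–Ascoli shows that $\mathcal F_1$ is compact in $C^2$.

Thus $\mathcal G$ is compact and convex. By condition 1, it contains $U-c\|x\|^2$ for some $c>0$. Hence $0<D<\infty$. Let $f^*$ attain (3), and put $A=\nabla^2(U-f^*)(0)$. Differentiating $\log\det$ along segments gives the optimality condition familiar from [16]:

$$\operatorname{tr}\{A^{-1}\nabla^2(U-f)(0)\}\le d\qquad(f\in\mathcal G).\tag{8}$$

Conditions 2 and 3 imply $J^\pm(\cdot,x)\to J^\pm(\cdot,0)$ uniformly as $x\to0$. The identified interval at zero therefore has positive width, so at least one outcome law there is nondegenerate. Since $\phi^+$ is strictly monotone in $Y$ within each arm, $\sigma^2>0$.

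Let $\delta$ be the right side of (4) without the factor $1+o(1)$. Equivalently,

$$np(0)I_d\,\delta^{2+d/2}D^{-1/2}=z^2\sigma^2.\tag{9}$$

*Step 1: lower bound.* Fix $t\in(0,1)$ and a small $\epsilon>0$. Put

$$f=(1-\epsilon)f^*+\epsilon(U-c\|x\|^2),\qquad v=(f+t\delta-U)_+.$$

Then $f\in\mathcal G$ and $U-f\ge\epsilon c\|x\|^2$. The support of $v$ has radius $O(\sqrt\delta)$. With $A_\epsilon=(1-\epsilon)A+2\epsilon c\,\mathrm{Id}$, rescaling gives

$$\int v^2\sim I_d(t\delta)^{2+d/2}(\det A_\epsilon)^{-1/2}.$$

Let $W=\phi^+(q^*)-\mathbb E_P[\phi^+(q^*)\mid T,X]$. For large $n$, define

$$\frac{dQ_n}{dP}=1+(1+\epsilon)v(X)W/\sigma^2.$$

This preserves the law of $(X,T)$, and

$$J_{Q_n}^+(q,x)=J^+(q,x)+(1+\epsilon)v(x)\,\mathbb E_P[\phi^+(q)W\mid X=x]/\sigma^2.$$

By condition 4, the minimizers of this function tend to $q^*$ uniformly on the support of $v$. At those minimizers, the last conditional expectation tends to $\sigma^2$. For large $n$, therefore,

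$$\overline\tau_{Q_n}\ge U+v\ge f+t\delta.$$

Where $v=0$, the lower bound is unchanged and is at most $f$. Where $v>0$, condition 1 gives $\underline\tau_{Q_n}\le\underline\tau+O(\delta)\le U\le f+t\delta$. By Lemma 1, $Q_n$ extends to a member of $\mathcal P$ with CATE $f+t\delta$.

The variables $dQ_n/dP-1$ are centered and uniformly $O(\delta)$. By (9), $n$ times their variance tends to

$$\nu^2=(1+\epsilon)^2z^2t^{2+d/2}\sqrt{D/\det A_\epsilon}.$$

Choose $\epsilon$ so that $\nu<z$. Taylor expansion and the central limit theorem show that the sample log likelihood ratio tends to $N(-\nu^2/2,\nu^2)$ under $P$. By Le Cam's third lemma and the Neyman–Pearson lemma, an event of $Q_n$-probability at most $\eta$ has $P$-probability at most $\Phi(\nu-z)+o(1)$, which is eventually below $1/2$.

Apply this to $\{\hat B<U(0)+t\delta\}$, and let $t\uparrow1$. We obtain $\liminf R_n(P)/\delta\ge1$.

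*Step 2: finitely many inequalities control the curvature.* Fix $\epsilon\in(0,1)$. We claim that there is an integer $j$ with the following property. Suppose that $f\in\mathcal F_1$, $f(0)\ge U(0)$, and

$$\mathbb E_P[\mathbb I(X\in E)(\underline\tau-f)(X)]\le2/j,\qquad \mathbb E_P[\mathbb I(X\in E)(f-U)(X)]\le2/j\tag{10}$$

for every dyadic subcube $E$ of $\mathcal X$ with side at least $2^{-j}$. Then

$$\|\nabla(U-f)(0)\|\le\epsilon,\qquad \operatorname{tr}\{A^{-1}\nabla^2(U-f)(0)\}\le d+\epsilon.\tag{11}$$

Otherwise, take counterexamples with $j\to\infty$ and a subsequence converging in $C^2$. By Lebesgue differentiation, the limit lies between $\underline\tau$ and $U$ almost everywhere. It touches $U$ at zero, so it belongs to $\mathcal G$ and has the same gradient as $U$ there. Together with (8), this contradicts the failure of (11).

*Step 3: the procedure.* Let $q^\pm(x)$ be measurable optimizers of $J^\pm(\cdot,x)$ under $P$. Define

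$$\xi_i^\pm=\phi_{[i]}^\pm(q^\pm(X_i)),\qquad \xi_i=\xi_i^+-\theta\{T_i-e_1(X_i)\},$$

where $\theta=\mathbb E_P[\phi^+(q^*)\mid T=1,X=0]-\mathbb E_P[\phi^+(q^*)\mid T=0,X=0]$. Under every $Q\in\mathcal P$,

$$\mathbb E_Q[\xi^-\mid X]\le\tau(X)\le\mathbb E_Q[\xi^+\mid X]=\mathbb E_Q[\xi\mid X].\tag{12}$$

Under $P$, the outer terms equal $\underline\tau$ and $U$. Since $q^+(x)\to q^*$, we also have $\mathbb E_P[(\xi-U(0))^2\mid X=x]\to\sigma^2$ as $x\to0$.

Let $\hat{\mathcal F}$ contain the $f\in\mathcal F_1$ such that, for every cube in Step 2,

$$\frac1n\sum_{X_i\in E}\{\xi_i^--f(X_i)\}\le\frac1j,\qquad \frac1n\sum_{X_i\in E}\{f(X_i)-\xi_i^+\}\le\frac1j.$$

Put $k_i=(\delta-X_i^\top AX_i/2)_+$ and $\hat V=\sum_i k_i^2\{(\xi_i-U(0))^2+\epsilon\}$. Define

$$\hat B=\sup\Big\{f(0):f\in\hat{\mathcal F},\ \sum_i k_i\{f(X_i)-\xi_i\}\le(z+\epsilon)\hat V^{1/2}\Big\},$$

with $\sup\emptyset=-1$.

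*Step 4: coverage.* By (12) and Chebyshev's inequality, $\tau\in\hat{\mathcal F}$ with probability tending to one uniformly over $\mathcal P$. Since $p\ge p_*$ and $n\delta^{d/2}\to\infty$, we also have $\max_i k_i/\|k\|_2\to0$ in probability, uniformly.

Condition on the covariates. Let $Z=\sum_i k_i(\xi_i-\mathbb E_Q[\xi_i\mid X_i])$, and let $V$ be its conditional variance. Chebyshev's inequality gives $\hat V\ge V+\epsilon\|k\|_2^2/2$ with probability tending to one uniformly.

Along any sequence of laws and designs for which $\max_i k_i/\|k\|_2\to0$ and $V/\|k\|_2^2$ converges, Lindeberg's theorem gives a normal limit for $Z/\|k\|_2$, possibly degenerate. It follows that

$$\limsup_n\ \sup_{Q\in\mathcal P}Q\big(Z<-(z+\epsilon)\hat V^{1/2}\big)\le1-\Phi(z+\epsilon)<\eta.$$

Outside these exceptional events, (12) shows that $f=\tau$ is feasible. Thus $\hat B$ is honest for all large $n$.

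*Step 5: excess under $P$.* The probability density proportional to $(1-\|u\|^2)_+$ has covariance $\mathrm{Id}/(d+4)$. Using (9) and the law of large numbers, we obtain

$$\|k\|_2\to z\sigma,\qquad \frac{\sum_i k_i^2}{\sum_i k_i}=\frac{4\delta}{d+4}+o_p(\delta),\qquad \frac{\sum_i k_iX_iX_i^\top}{\sum_i k_i}=\frac{2\delta A^{-1}}{d+4}+o_p(\delta).$$

Moreover, $\|\sum_i k_iX_i\|/\sum_i k_i\le C\delta+o_p(\delta)$. The bias here is $O(\delta)$ by symmetry and the Lipschitz condition on $p$, and the fluctuation is $O_p(\delta^{3/2})$.

By the uniform law of large numbers over $\mathcal F_1$, every member of $\hat{\mathcal F}$ satisfies (10) with probability tending to one. Consider a feasible $f$ with $\Delta=f(0)-U(0)\ge0$. Taylor's theorem and (11) give, uniformly over such $f$,

$$\frac{\sum_i k_i(U-f)(X_i)}{\sum_i k_i}\le-\Delta+\frac{d\,\delta}{d+4}+C\epsilon\delta+o_p(\delta).$$

Feasibility gives $\sum_i k_i(f-U)(X_i)\le Z+(z+\epsilon)\hat V^{1/2}$. Combining these inequalities,

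$$\frac\Delta\delta\le\frac d{d+4}+\frac4{d+4}\cdot\frac{Z+(z+\epsilon)\hat V^{1/2}}{z\sigma\|k\|_2}+C\epsilon+o_p(1).$$

Under $P$, $Z/(\sigma\|k\|_2)$ tends to a standard normal variable, and $\hat V/\|k\|_2^2\to\sigma^2+\epsilon$. The right side therefore has a normal limit with median $1+O(\epsilon)$. Letting $\epsilon\downarrow0$ proves $\limsup R_n(P)/\delta\le1$. ∎

## Appendix D: Evaluating the curvature

We use two classical results.

- **Kolmogorov's theorem** [17]. If $g:\mathbb R\to[0,w]$ has an $L$-Lipschitz derivative of order $s-1$, then $|g''|\le\kappa$. Equality is attained by a shifted and scaled Euler spline. It can be chosen even and periodic, with $g\in C^{s-1}$, $g^{(s)}=\pm L$ piecewise, $g(0)=0$ and $g''(0)=\kappa$.
- **Banach's theorem** [6]. A symmetric multilinear form on a Euclidean space attains its norm with all arguments equal to the same unit vector.

We must show that rotating the Euler spline does not increase its $s$th derivative. For even $s$, this also follows from Heinävaara's trace positivity theorem [12] applied to $2\times2$ matrices. The following argument covers all $s$.

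**Lemma 3.** *Let $\rho>0$ and $r(t)=\sqrt{t^2+\rho^2}$. For every integer $k\ge2$, every $t\ge0$ and every $0\le a<r(t)$,*

$$\partial_t^k(r(t)-a)^{k-1}\ge0.$$

**Proof.** Fix $t$, and write $r=r(t)$ and $F(\zeta)=r(t+\zeta)-a$. Let the power series $\zeta(y)$ solve $\zeta=yF(\zeta)$, and put $V=y/\zeta$. Lagrange inversion with exponent $-1$ gives

$$[\zeta^k]F^{k-1}=-(k-1)[y^k]V,$$

where brackets denote coefficients. Squaring $\zeta/y+a=r(t+\zeta)$ gives

$$(r^2-a^2)V^2-2(a-ty)V-(1-y^2)=0.$$

Since $V(0)=1/(r-a)$,

$$V=\frac{a-ty+r\sqrt{(1-by)^2-cy^2}}{r^2-a^2},\qquad b=\frac{at}{r^2},\quad c=\frac{\rho^2(r^2-a^2)}{r^4}.$$

Both $b$ and $c$ are nonnegative. Write $\sqrt{1-v}=1-\sum_{j\ge1}\theta_jv^j$, where every $\theta_j>0$. The square root above then equals

$$1-by-\sum_{j\ge1}\theta_jc^jy^{2j}(1-by)^{1-2j}.$$

All its coefficients of order at least two are nonpositive, which proves the claim. ∎

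**Proof of Theorem 3.** As $f$ ranges over $\mathcal G$, the function $G=\overline\tau-f$ ranges over

$$\{G\in\mathcal F:0\le G\le w,\ G(0)=0\}.$$

*Step 1: lower bound.* Let $g$ be the Euler spline and set $G(x)=g(\|x\|)$. Near zero, $G$ is a polynomial plus a multiple of $\|x\|^s$. Thus $G$ has locally Lipschitz derivatives of order $s-1$. It is smooth off the origin and a locally finite family of spheres, and $\nabla^2G(0)=\kappa\,\mathrm{Id}$.

Along a line through the origin, its $s$th derivative is bounded by $L$. Along any other line it has the form $g(r(t))$, and by symmetry we may take $t\ge0$. The Taylor polynomial of $g$ of degree $s-1$ is even, so its composition with $r(t)$ is a polynomial in $t$ of degree less than $s$. Differentiating the integral remainder gives

$$\partial_t^sg(r)=(t/r)^sg^{(s)}(r)+\int_0^rg^{(s)}(a)\frac{\partial_t^s(r-a)^{s-1}}{(s-1)!}\,da.$$

By Lemma 3, the weights on $g^{(s)}$ are nonnegative. Their total is $\partial_t^sr^s/s!$, as is seen by taking $g^{(s)}\equiv1$ in the remainder. This total tends to one as $t\to\infty$. It is nondecreasing by Lemma 3 with $k=s+1$ and $a=0$, so it is at most one.

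Hence $|\partial_u^sG|\le L$ for every unit $u$ wherever $G$ is smooth. Banach's theorem gives the same bound for mixed derivatives. Therefore $G\in\mathcal F$ and $D\ge\kappa^d$.

*Step 2: upper bound.* For feasible $G$ and unit $u$, consider

$$t\mapsto G\big((w/L)^{1/s}tu\big)/w.$$

These functions take values in $[0,1]$ and have a $1$-Lipschitz derivative of order $s-1$. As $w/L\to0$, their domains exhaust $\mathbb R$, and every sequence has a subsequence converging locally in $C^2$. Kolmogorov's theorem applies to each limit. Thus $\partial_u^2G(0)\le(1+o(1))\kappa$, uniformly in $G$ and $u$. The Hessian is positive semidefinite, so $D\le(1+o(1))\kappa^d$.

For $s=3$, put $R=2\kappa/L=(12w/L)^{1/3}$. If the ball of radius $R$ lies in $\mathcal X$, then $\nabla G(0)=0$ and Taylor's theorem give

$$w\ge G(Ru)\ge\tfrac12R^2\partial_u^2G(0)-\tfrac16LR^3.$$

Since $w=\kappa R^2/2-LR^3/6$, we obtain $\partial_u^2G(0)\le\kappa$. ∎

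## Appendix E: Unknown propensity score

**Proof of Theorem 4.** Use Lemma 2 with $s=2$, $H=h$ and $N=cnh^d$, for a small constant $c$. Its hypothesis holds with probability tending to one uniformly. Condition on such a design, so that $\sum_i a_iX_i=0$ and $\|a\|_2\le Ch^2$.

Write $\bar e_t=\sum_i a_ie_t(X_i)$ and $v=\sum_i a_ie_1(X_i)X_i$. For fixed $t,q$, put

$$A_\pm(x)=\mathbb E[(Y(t)-q)_\pm\mid X=x],\qquad O_\pm(x)=\mathbb E[\mathbb I(T=t)(Y-q)_\pm\mid X=x],$$

and let $\bar O_\pm=\sum_i a_iO_\pm(X_i)$. By the argument for (5), with probability at least $1-\eta$, the empirical versions of $\bar e_t$, $v$ and $\bar O_\pm$ all have error at most $Ch^2$, uniformly in $t$ and $q$.

*Step 1: coverage.* As functions of the propensity, $1/\beta$ and $1/\alpha$ are

$$g_1(e)=\frac e{e+\Gamma(1-e)},\qquad g_2(e)=\frac e{e+(1-e)/\Gamma}.$$

The first is convex and the second is concave. The MSM gives

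$$g_1(e_t(x))A_\pm(x)\le O_\pm(x)\le g_2(e_t(x))A_\pm(x).$$

Since $A_\pm\ge0$, both inequalities remain true when $g_1$ and $g_2$ are replaced by their tangents at $\bar e_t$. Expand $A_\pm(x)=A_\pm(0)+\nabla A_\pm(0)^\top x+O(h^2)$ and average with weights $a$. This yields

$$g_1(\bar e_t)A_\pm(0)-C(\|v\|+h^2)\le\bar O_\pm\le g_2(\bar e_t)A_\pm(0)+C(\|v\|+h^2).$$

Now $\mathbb E[Y(t)\mid X=0]=q+A_+(0)-A_-(0)$. Up to an error $C(\|v\|+h^2)$, this mean lies between

$$q+\frac{\bar O_+}{g_2(\bar e_t)}-\frac{\bar O_-}{g_1(\bar e_t)}\qquad\text{and}\qquad q+\frac{\bar O_+}{g_1(\bar e_t)}-\frac{\bar O_-}{g_2(\bar e_t)}.$$

Use the upper expression for $t=1$ and the lower one for $t=0$. Substituting the empirical quantities proves coverage for large enough $C_1$.

*Step 2: excess.* Under the additional Lipschitz conditions,

$$v=\sum_i a_i\{e_1(X_i)-e_1(0)\}X_i=O(h^2).$$

For $g=1/g_1$ or $g=1/g_2$, Taylor's theorem gives

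$$\sum_i a_i\{g(e_t(X_i))-g(\bar e_t)\}O_\pm(X_i)
=g'(\bar e_t)\sum_i a_i\{e_t(X_i)-\bar e_t\}\{O_\pm(X_i)-O_\pm(0)\}+O(h^2),$$

and the right side is $O(h^2)$. On the same event as before, regularity therefore gives

$$\tilde B\le\sum_i a_iJ^+(q^*,X_i)+Ch^2\le\overline\tau(0)+Ch^2.$$

*Step 3: optimality.* Use the two laws from Theorem 1 with $s=2$ and $e_1\equiv1/2$. They have $Y(0)=0$ and $Y(1)\mid X\sim\mathrm{Bernoulli}(\tau(X))$, where $\tau$ is $u_0$ or $\tau_1$. The first two derivatives of $\tau_1$ are $O(\epsilon)$, so both laws belong to $\mathcal P'$ for small $\epsilon$. The first law satisfies all the additional conditions, and Step 4 of that proof gives the lower bound. ∎
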